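\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\Good}{\mathrm{Good}}

\title{The Sample Complexity of Bipartite Ranking over Convex Models\\ via List Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate regret bounds show that accurate class probability estimates are sufficient for good bipartite ranking. They do not say how much data ranking needs. We determine this sample complexity, up to logarithmic factors, for every convex model of class probabilities and every marginal distribution. The answer is given by a \emph{list regret bound}, which measures how quickly the number of candidate rankings grows with the logistic regret of a probability estimate. The theorem holds for every bounded loss over a convex family of distributions of finite Kullback--Leibler radius. In that generality it shows that Fano's method is tight up to logarithmic factors. For convex models, this extends the entropy theory of Le~Cam and Birg\'e to losses unrelated to the statistical distance. We derive three consequences for ranking over convex models, again up to logarithmic factors. Knowing the marginal does not improve the worst-case rate. Pairwise comparisons are as useful as labels when the base rate is fixed and the probabilities are bounded away from 0 and 1. If the model is symmetric under exchanging the labels, then ranking is as hard as estimating the class probabilities in $L_1$ modulo constants.
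\end{abstract}

%========== SECTION 1 ===========
\section{Introduction}

In bipartite ranking one learns, from examples with binary labels, a scoring function with a large area under the ROC curve (AUC). One can treat this as classification of pairs \cite{CLV08,GZ15}, or estimate the class probability function $\eta$ with a pointwise loss and sort by the estimate \cite{KDH11}. Agarwal \cite{Aga14} justified the second approach for all strongly proper losses by bounding the ranking regret by a multiple of the square root of the surrogate regret. That paper ends by asking for conditions under which one approach converges faster than the other.

Behind this question is a more basic one. Given a model $\cH$ for $\eta$, how fast can \emph{any} method learn to rank, and how is that rate related to the surrogate loss? A surrogate regret bound gives only an upper bound, which can be far from the truth. If $\cH$ consists of the increasing functions on a line, then estimating $\eta$ is a nonparametric problem, while ranking needs no data. Matching bounds are known for particular smoothness classes \cite{CR11,Yang99}. The general theory of minimax rates \cite{LeCam73,Birge83,YB99} requires a loss comparable to the statistical distance between distributions, and the ranking regret is not such a loss.

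We answer this question for all convex models. These include H\"older, Sobolev and kernel balls, convex hulls of base classifiers, and monotone or concave models. Consider a probability estimate $q$, and all the distributions in the model under which $q$ has logistic regret at most $s$. If $s$ is small, the bound of \cite{Aga14} says that one scoring function, namely $q$, is $\epsilon$-optimal for all of them. For larger $s$ a list of scoring functions is needed. Let $\Gamma(\epsilon)$ be, roughly, the least $G$ for which lists of size $e^{Gs}$ suffice for all $q$ and $s$. Our main result is that the number $N(\epsilon)$ of examples needed for regret $\epsilon$ satisfies
\[
N(\epsilon)\ \ge\ \tfrac{9}{10}\,\Gamma(10\epsilon)
\qquad\text{and}\qquad
N(21L\epsilon)\ \le\ 801\,L^2\,(\Gamma(\epsilon)+1),
\qquad
L=\ln\frac{40(\Gamma(\epsilon)+1)}{\epsilon}.
\]
The first inequality is a form of Fano's method. The second is the contribution of this paper. It needs no smoothness, richness or noise condition. It also uses nothing about ranking except that the AUC, suitably normalized, is affine in $\eta$, so we prove it for general decision problems. To our knowledge, no characterization of this precision was known for general losses over convex models, even for binary classification.

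Our results are information-theoretic. They address the minimax form of the question in \cite{Aga14}. They do not provide efficient algorithms or compare particular ones such as AdaBoost and RankBoost.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:list} introduces list regret bounds. Section~\ref{sec:main} proves the main result, shows that convexity and a logarithmic factor are both needed, and treats unknown marginals. Section~\ref{sec:pair} compares pointwise and pairwise learning. Section~\ref{sec:concl} lists open questions.

%========== SECTION 2 ===========
\section{Formal Setup and Preliminaries}
\label{sec:setup}

\subsection{Bipartite Ranking}

Let $\X$ be a standard Borel space with a probability measure $\mu$. A measurable function $\eta:\X\to[0,1]$ defines a distribution $P_\eta$ on $\X\times\{0,1\}$, under which $X\sim\mu$ and $\P(Y=1\mid X)=\eta(X)$. Let $X,X'\sim\mu$ be independent. For a bounded function $v$ and a scoring function $f:\X\to\mathbb{R}$, put
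\[
u(v,f)=\tfrac14\,\E\big[(v(X)-v(X'))\,\sgn(f(X)-f(X'))\big],
\qquad
\|v\|=\tfrac14\,\E|v(X)-v(X')|,
\]
with $\sgn(0)=0$. Then $u$ is linear in $v$, and $\sup_f u(v,f)=u(v,v)=\|v\|$. We measure the quality of $f$ by
\[
R(\eta,f)=\|\eta\|-u(\eta,f).
\]
This is $p(1-p)$ times the usual AUC regret, where $p=\E\,\eta(X)$ is the base rate \cite{CLV08,Aga14}. The seminorm $\|\cdot\|$ is equivalent to the $L_1(\mu)$ norm modulo constants. Using an estimate $q$ as a scoring function gives
\begin{equation}
R(\eta,q)=\|\eta\|-\|q\|-u(\eta-q,q)\ \le\ 2\|\eta-q\|\ \le\ \E|\eta(X)-q(X)|.
\label{eq:plugin}
\end{equation}

A \emph{model} is a set $\cH$ of functions $\eta$. Except in Section~\ref{sec:free}, the marginal $\mu$ is fixed and the learner may depend on it.

\subsection{Losses, Decision Problems, and Sample Complexity}

For a proper loss $c:\{0,1\}\times[0,1]\to[0,\infty]$, let $\reg^c_\eta[q]$ be the excess $c$-risk of $q$ over $\eta$ under $P_\eta$. The loss is \emph{$\lambda$-strongly proper} \cite{Aga14} if predicting $b$ when the true probability is $a$ has conditional regret at least $\frac\lambda2(a-b)^2$. The logistic loss is $4$-strongly proper, and $\reg^{\log}_\eta[q]=\KL(P_\eta\|P_q)$.

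A \emph{decision problem} consists of a set $\cP$ of distributions, a countable set $\A$ of actions, and real payoffs $u(P,a)$, with regret
\[
R(P,a)=\sup_{b\in\A}u(P,b)-u(P,a)\in[0,1].
\]
We assume that there is a reference distribution $P_*$ with $\KL(P\|P_*)\le B<\infty$ for all $P\in\cP$. The problem is \emph{convex} if $\cP$ is convex and each $u(\cdot,a)$ is affine. The second condition holds whenever $-u(P,a)$ is the expectation of a loss under $P$.

A learner is a possibly randomized map from $n$ i.i.d.\ observations to an action $\hat a$. The \emph{sample complexity} $N(\epsilon)$ is the least $n$ for which some learner has $\sup_{P\in\cP}\E\,R(P,\hat a)<\epsilon$.

Ranking over a convex model $\cH$ is a convex decision problem. We take $\cP=\{P_\eta:\eta\in\cH\}$, $P_*=P_{1/2}$ and $B=1$. To make the action set countable, write $u(\eta,f)=\E[\eta(X)r_f(X)]$ with $r_f(x)=\frac12\E\,\sgn(f(x)-f(X'))$, and keep a countable set of scoring functions whose $r_f$ are dense in $L_1(\mu)$ among all such functions. This does not change $N$.

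\subsection{Standard Facts}

Logarithms are natural. We write $I$ for mutual information, $H$ for entropy, and $\kl$ and $h$ for the binary divergence and entropy. We use the chain rule, data processing and Pinsker's inequality freely, together with the following facts.

\begin{itemize}
\item[(F1)] For any distribution $Q$, we have $I(U;V)\le\E\,\KL(\mathrm{law}(V\mid U)\,\|\,Q)$.
\item[(F2)] Let $U\to V\to W$ be a Markov chain. If the laws of $W$ given any two values of $V$ are within total variation distance $\theta$, then $I(U;W)\le\theta\,I(U;V)$. This is the contraction of $\KL$ by the Dobrushin coefficient; see \cite{PW17}.
\item[(F3)] Let $(r_i)$ be a family of convex, lower semicontinuous real functions on a compact convex set. If every finite convex combination of them has minimum at most $v$, then there is a point at which all the $r_i$ are at most $v$ \cite{Fan53}.
\end{itemize}

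%========== SECTION 3 ===========
\section{Related Work}
\label{sec:related}

\subsection{Result of Agarwal}

In our normalization the main theorem of \cite{Aga14} reads as follows.

\begin{theorem}[\cite{Aga14}]
\label{thm:aga}
If $c$ is $\lambda$-strongly proper, then $R(\eta,q)\le\sqrt{(2/\lambda)\,\reg^c_\eta[q]}$ for all $\eta$ and $q$.
\end{theorem}

Related bounds hold for balanced pointwise losses \cite{KDH11} and for pairwise losses \cite{CLV08,GZ15}. None of these inequalities depends on the model. In the other direction, Yang \cite{Yang99} showed that classification has the same minimax rate as probability estimation for many rich nonparametric classes. Cl\'emen\c{c}on and Robbiano \cite{CR11} studied minimax ranking rates for H\"older classes.

\subsection{General Characterizations of Minimax Rates}

For Hellinger loss and comparable losses, minimax rates are governed by local metric entropy \cite{LeCam73,Birge83,YB99,Ney23}. For estimating a single linear functional over a convex model, the two-point lower bound is tight \cite{DL91,JN09,PW19}. Ranking falls under neither theory.

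For general losses, Fano-type lower bounds can be stated in terms of the probability of guessing a good action without data \cite{CGZ16}. The corresponding fractional covering number was introduced for bandit problems in \cite{CFH24,HW25}. The result closest to ours is that of Chen et al.\ \cite{CFH24}. For convex models, and up to logarithmic factors, they place the sample complexity between the maximum and the product of two quantities: the logarithm of a global fractional covering number, and a complexity derived from the decision-estimation coefficient. The two ends can differ quadratically. Their setting also allows interaction. For i.i.d.\ data, we reduce the gap to logarithmic factors by localizing the covering number at every scale.

Our proof uses two ideas from the information-theoretic analysis of sequential decisions. One is to track the information that the data reveal about a near-optimal action \cite{RV16,DV18}. The other is to pass from Bayesian to minimax bounds by duality \cite{LS19}. The new step is to replace the tracked action by a simpler one whenever the data stop being informative about it.

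%========== SECTION 4 ===========
\section{List Regret Bounds}
\label{sec:list}

Write $\Good_\epsilon(P)=\{a\in\A:R(P,a)\le\epsilon\}$.

\begin{definition}
\label{def:list}
A decision problem satisfies an \emph{$(\epsilon,G)$ list regret bound} if for every center $P_0\in\cP\cup\{P_*\}$ and every radius $s\ge0$ there is a distribution $Q$ on $\A$ such that
\begin{equation}
Q\big(\Good_\epsilon(P)\big)\ \ge\ \tfrac23\,e^{-Gs}
\qquad\text{for all }P\in\cP\text{ with }\KL(P\|P_0)\le s.
\label{eq:list}
\end{equation}
We let $\Gamma(\epsilon)$ be the infimum of all such $G\ge0$.
\end{definition}

The definition involves neither samples nor learners. For ranking, \eqref{eq:list} holds at the center $P_q$ if some list of at most $e^{Gs}$ scoring functions contains an $\epsilon$-optimal one for each $\eta\in\cH$ with $\reg^{\log}_\eta[q]\le s$. Theorem~\ref{thm:aga} supplies a list of size one when $s\le2\epsilon^2$. The constant $\frac23$ is chosen above $\frac12$ so that nearby distributions must share a good action.

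Every learner yields a list regret bound, by the usual change of measure.

\begin{lemma}
\label{lem:fano}
Suppose that a learner using $n$ observations outputs an element of $\Good_\epsilon(P)$ with probability at least $0.9$, for every $P\in\cP$. Then \eqref{eq:list} can be satisfied with $G=\frac{10}9n$, for every $s$ and every distribution $P_0$. In particular, $N(\epsilon)\ge\frac9{10}\Gamma(10\epsilon)$.
\end{lemma}

\begin{proof}
Let $Q$ be the law of the output when the observations are drawn from $P_0$. Let $\KL(P\|P_0)\le s$ and $\gamma=Q(\Good_\epsilon(P))$. We may assume $\gamma<0.9$. By data processing,
\[
ns\ \ge\ \kl(0.9\,\|\,\gamma)\ \ge\ 0.9\ln(1/\gamma)-h(0.9).
\]
Since $h(0.9)/0.9<0.37<\ln\frac32$, this gives \eqref{eq:list}. The last claim follows from Markov's inequality.
\end{proof}

When the probabilities are bounded away from 0 and 1, the choice of surrogate matters only up to constants. Let $\Gamma_c$ be defined for ranking as above, with $\reg^c_\eta[q]$ in place of $\KL(P_\eta\|P_q)$.

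\begin{lemma}
\label{lem:proper}
Let all functions in $\cH$ take values in $[\kappa,1-\kappa]$, where $0<\kappa\le\frac12$. Let $c$ be $\lambda$-strongly proper, with conditional regret at most $\lambda'(a-b)^2$ for $a,b$ in this interval. Then $\frac{\kappa\lambda}4\Gamma_c(\epsilon)\le\Gamma(\epsilon)\le\frac{\lambda'}2\Gamma_c(\epsilon)$.
\end{lemma}

\begin{proof}
On this interval $2(a-b)^2\le\kl(a\|b)\le\frac2\kappa(a-b)^2$. Hence $\frac2{\lambda'}\reg^c_\eta[q]\le\reg^{\log}_\eta[q]\le\frac4{\kappa\lambda}\reg^c_\eta[q]$. So a ball of either kind lies in a ball of the other kind with the radius rescaled accordingly.
\end{proof}

The exponential, squared and spherical losses all satisfy the assumptions of Lemma~\ref{lem:proper}.

%========== SECTION 5 ===========
\section{Sample Complexity via List Regret Bounds}
\label{sec:main}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
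Suppose that a convex decision problem satisfies an $(\epsilon,G)$ list regret bound, with $0<\epsilon\le\frac12$ and $G\ge1$. Let $L=\ln\big(20G(B+1)/\epsilon\big)$. Then
\[
N(21L\epsilon)\ \le\ 801\,GL^2.
\]
\end{theorem}

Taking $G=\Gamma(\epsilon)+1$ and using Lemma~\ref{lem:fano} gives the characterization.

\begin{corollary}
\label{cor:rank}
For every marginal $\mu$, every convex model $\cH$ and every $0<\epsilon\le\frac12$, the sample complexity of ranking satisfies $N(\epsilon)\ge\frac9{10}\Gamma(10\epsilon)$. If $\Gamma(\epsilon)<\infty$, then also
\[
N(21L\epsilon)\le801\,L^2(\Gamma(\epsilon)+1),
\qquad L=\ln\frac{40(\Gamma(\epsilon)+1)}\epsilon.
\]
In particular, for $a>0$ and $\epsilon\to0$, we have $N(\epsilon)=\epsilon^{-a+o(1)}$ if and only if $\Gamma(\epsilon)=\epsilon^{-a+o(1)}$.
\end{corollary}

We prove Theorem~\ref{thm:main} first for a finitely supported prior on $\cP$. Let $P$ be drawn from the prior, let $Z_1,Z_2,\dots$ be i.i.d.\ from $P$ given $P$, and let $S_t=(Z_1,\dots,Z_t)$.

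An \emph{advice at time $t$} is a random action $A$ generated from $(P,S_t)$ and independent randomness. An advice may therefore look at the true distribution. We associate three numbers with it:
\[
\rho(A)=\E\,R(P,A),\qquad
\iota_t(A)=I(P;A\mid S_t),\qquad
j_t(A)=I(A;Z_{t+1}\mid S_t).
\]
The number $\iota_t$ measures how much the advice knows beyond the data. If it is very small, a learner can imitate the advice. We have two ways to reduce it, one for large $j_t$ and one for small $j_t$.

\begin{lemma}[Sampling]
\label{lem:sample}
An advice $A$ at time $t$ is also an advice at time $t+1$, and $\iota_{t+1}(A)=\iota_t(A)-j_t(A)$.
\end{lemma}

\begin{proof}
Given $(P,S_t)$, the variables $A$ and $Z_{t+1}$ are independent. So
\[
\iota_t(A)=I(A;P,Z_{t+1}\mid S_t)=I(A;Z_{t+1}\mid S_t)+I(A;P\mid S_{t+1}). \qedhere
\]
\end{proof}

\begin{lemma}[Compression]
\label{lem:compress}
Under the assumptions of Theorem~\ref{thm:main}, for every advice $A$ at time $t$ there is an advice $A'$ at time $t$ with
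\[
\rho(A')\le\rho(A)+\epsilon,
\qquad
\iota_t(A')\le0.8\,\iota_t(A)+20\,GL\,j_t(A)+\epsilon^2/20.
\]
\end{lemma}

\begin{proof}
Write $S=S_t$, and consider the posterior means
\[
P_S=\E[P\mid S],\qquad P_{A,S}=\E[P\mid A,S].
\]
Both lie in $\cP$ by convexity. They are the laws of $Z_{t+1}$ given $S$ and given $(A,S)$. So $D=\KL(P_{A,S}\|P_S)$ has mean $j_t(A)$. Define
\[
K=0\ \text{ if }GD\le\tfrac1{10},\qquad K=\lceil GD\rceil\ \text{ otherwise.}
\]
Then $K$ is a function of $(A,S)$, and $\E K\le10\,G\,j_t(A)$.

Apply the list regret bound at the center $P_S$, with radius $1/(10G)$ for $k=0$ and radius $k/G$ for $k\ge1$. Since $\frac23e^{-1/10}>0.6$ and $\frac23e^{-k}>e^{-2k}$, we obtain distributions $Q_{S,k}$ with
\begin{equation}
Q_{S,K}\big(\Good_\epsilon(P_{A,S})\big)\ \ge\
\begin{cases}0.6&\text{if }K=0,\\ e^{-2K}&\text{if }K\ge1.\end{cases}
\label{eq:Q}
\end{equation}
The two numerical inequalities are strict, so finitely supported rational distributions suffice. Taking the first suitable one in a fixed enumeration makes $Q_{S,k}$ measurable in $S$. Now draw $A'$ from $Q_{S,K}$ conditioned on $\Good_\epsilon(P_{A,S})$, independently of $P$ given $(A,S)$.

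\emph{Regret.} Since the payoffs are affine and $A'$ is $\epsilon$-optimal for $P_{A,S}$,
\[
\E\,u(P,A')=\E\,u(P_{A,S},A')\ \ge\ \E\,u(P_{A,S},A)-\epsilon=\E\,u(P,A)-\epsilon.
\]

\emph{Information.} By the chain rule,
\begin{equation}
\iota_t(A')\ \le\ I(P;K,A'\mid S)\ \le\ H(K)+I(P;A'\mid K,S).
\label{eq:split}
\end{equation}
Fix the value of $S$ and condition on $K=k$. Then $P\to A\to A'$ is a Markov chain. There are two cases.
\begin{itemize}
\item If $k\ge1$, the law of $A'$ given $A$ has density at most $e^{2k}$ with respect to $Q_{S,k}$. By data processing and (F1), the conditional information between $P$ and $A'$ is at most $2k$.
\item If $k=0$, then by \eqref{eq:Q} any two of the sets $\Good_\epsilon(P_{a,S})$ that can occur intersect in $Q_{S,0}$-measure at least $0.2$. On the intersection, both corresponding laws of $A'$ have density at least $1$ with respect to $Q_{S,0}$. They are thus within total variation distance $0.8$. By (F2), the conditional information between $P$ and $A'$ is at most $0.8$ times that between $P$ and $A$.
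\end{itemize}
Averaging, and using that $K$ is a function of $(A,S)$, we get
\[
I(P;A'\mid K,S)\ \le\ 0.8\,I(P;A\mid K,S)+2\,\E K\ \le\ 0.8\,\iota_t(A)+2\,\E K.
\]
To bound $H(K)$, compare the law of $K$ with the geometric law $(1-\tau)\tau^k$ for $\tau=\epsilon^2/40$:
\[
H(K)\ \le\ \ln\frac1{1-\tau}+\E K\,\ln\frac1\tau\ \le\ \frac{\epsilon^2}{20}+\E K\,\ln\frac{40}{\epsilon^2}.
\]
Finally $2+\ln(40/\epsilon^2)\le2\ln(20/\epsilon)\le2L$. Substituting these bounds in \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The first advice.} The list regret bound with center $P_*$ and radius $B$ gives a distribution $Q_*$ with
\begin{equation}
Q_*(\Good_\epsilon(P))\ \ge\ \gamma_*:=\tfrac23e^{-GB}\qquad\text{for all }P\in\cP.
\label{eq:global}
\end{equation}
At time $0$, draw $A$ from $Q_*$ conditioned on $\Good_\epsilon(P)$. Then $\rho(A)\le\epsilon$. By (F1), $\iota_0(A)\le\ln(1/\gamma_*)\le G(B+1)\le e^{2L}\epsilon^2$.

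\emph{Reducing the information.} As long as $\iota_t(A)>\epsilon^2$, make one of two moves.
\begin{itemize}
\item If $j_t(A)>\iota_t(A)/(400GL)$, increase $t$ by one. By Lemma~\ref{lem:sample}, this multiplies $\iota$ by at most $e^{-1/(400GL)}$ and leaves $\rho$ unchanged.
\item Otherwise replace $A$ by the advice $A'$ of Lemma~\ref{lem:compress}. This multiplies $\iota$ by at most $0.8+0.05+0.05=0.9$ and increases $\rho$ by at most $\epsilon$.
\end{itemize}
Before the last move, $\iota$ has decreased by a factor smaller than $e^{2L}$. So there are at most $n=\lceil800GL^2\rceil$ moves of the first kind. Since $2/\ln(10/9)<19$, there are at most $19L+1$ of the second kind. We stop at a time $t\le n$ with
\[
\iota_t(A)\le\epsilon^2,\qquad\rho(A)\le(19L+2)\epsilon.
\]
The moves depend only on the prior, so $t$ is not random.

\emph{Removing the advice.} Draw $\hat A$ from the law of $A$ given $S_t$, independently of $P$ given $S_t$. This is a learner. The divergence of the law of $(P,S_t,A)$ from that of $(P,S_t,\hat A)$ equals $\iota_t(A)$. By Pinsker's inequality, $\E\,R(P,\hat A)\le(19L+3)\epsilon$.

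\emph{Removing the prior.} Choose a finite set $\A_0\subseteq\A$ with $Q_*(\A_0)>1-\gamma_*$. It does not depend on the prior, and by \eqref{eq:global} it meets $\Good_\epsilon(P')$ for every $P'\in\cP$. Let $\hat a$ be the first element of $\A_0\cap\Good_\epsilon(P_{S_t})$. Then
\[
\E\,u(P,\hat a)=\E\,u(P_{S_t},\hat a)\ \ge\ \E\,u(P_{S_t},\hat A)-\epsilon=\E\,u(P,\hat A)-\epsilon.
\]
Thus every finitely supported prior admits a learner that uses $n$ observations, takes values in $\A_0$, and has average regret at most $(19L+4)\epsilon$.

Randomized learners with values in $\A_0$ are maps from samples to a finite-dimensional simplex. They form a weakly compact convex subset of $L_2(P_*^n;\mathbb{R}^{\A_0})$. For each $P\in\cP$ we have $P^n\ll P_*^n$. So the expected regret under $P$ is affine and norm continuous on this uniformly bounded set, and hence weakly lower semicontinuous. By (F3), one learner has expected regret at most $(19L+4)\epsilon$ for all $P\in\cP$. Since $L>3$, this is less than $21L\epsilon$, and $n\le801GL^2$.
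\end{proof}

\subsection{Examples}

The first example indicates the scope of Theorem~\ref{thm:main}, and the other two show its limits. Here $c_0$ denotes a small positive absolute constant.

\begin{example}[Restricted scoring classes and other losses]
Let $\mathcal F$ be any class of scoring functions, and let $\A$ be a countable dense subset of it. Then $R$ is the regret relative to the best member of $\mathcal F$, and Corollary~\ref{cor:rank} holds unchanged for learners with values in $\mathcal F$. If $\cH$ is the set of all functions, this is agnostic ranking under the marginal $\mu$. No convexity of $\mathcal F$ is needed. The same statements hold for classification, and for any other loss with values in $[0,1]$.
\end{example}

\begin{example}[Convexity is needed]
Let $\epsilon$ be small and $\Delta=\epsilon^{3/4}$. Give mass $(1-\epsilon)/2$ to each of two points $x_1,x_2$, and spread the remaining mass evenly over $m$ light points. The model contains functions of two types:
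\begin{itemize}
\item one function with values $(\frac12+\Delta,\frac12-\Delta)$ at $(x_1,x_2)$ and value $\frac12$ at the light points;
\item all functions with values $(\frac12-\Delta,\frac12+\Delta)$ at $(x_1,x_2)$ and values in $\{0,1\}$ at the light points.
\end{itemize}
Any scoring function that orders $x_1,x_2$ correctly has $R\le\epsilon$. The two types are at $L_2(\mu)$ distance at least $\sqrt\epsilon/2$. By Pinsker's inequality, a ball containing both types has radius $s\ge\epsilon/8$. So lists of size one suffice below this radius and lists of size two above it, which gives $\Gamma(\epsilon)\le3/\epsilon$.

Now choose a function of the second type uniformly at random. Until a light point is sampled twice, the labels of the light points are fair coins under both types. For large $m$, the two-point bound therefore gives $N(c_0\epsilon^{3/4})\ge c_0\epsilon^{-3/2}$. The conclusion of Theorem~\ref{thm:main} fails by a polynomial factor.
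\end{example}

\begin{example}[A logarithmic factor is needed]
Fix integers $b\ge4$ and $J\ge2$, and let $\epsilon=b^{-J}/4$. For $k=1,\dots,J$, block $k$ consists of $b^{J-k}$ equally likely points of total mass $\epsilon b^k$. The remaining mass, which is at least $\frac12$, lies on a point $x_0$. Let $\cH$ consist of all $\eta$ with $\eta(x_0)=\frac12$ and $|\eta-\frac12|\le b^{-k}$ on block $k$. This model is convex.

Choose $\eta=\frac12\pm b^{-k}$ on block $k$, with independent signs. Changing one sign changes the law of an observation by $O(\epsilon^2)$ in divergence. Assouad's lemma, applied to the order of each point relative to $x_0$, gives $N(c_0J\epsilon)\ge c_0/\epsilon^2$.

Next fix a center $q\in\cH$ and a radius $s$. Let $k$ be the first index with $\epsilon b^{-k}\le s$, or $J+1$ if there is none. For $\eta$ in the ball, the blocks before $k$ contribute at most $\epsilon$ to $\E|\eta-q|$, by the Pinsker and Cauchy--Schwarz inequalities. Block $k$ contributes at most $2\epsilon$. On each block $i>k$, list all roundings of $\eta$ to a grid of $J$ values with error at most $b^{-i}/J$. These errors total at most $\epsilon$ in $L_1(\mu)$. The list has size one if $k\ge J$, and otherwise the logarithm of its size is at most $2b^{J-k-1}\ln J$. By \eqref{eq:plugin},
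\[
\Gamma(4\epsilon)\ \le\ \frac{\ln J}{2b\,\epsilon^2}.
\]
Take $b$ to be a large fixed power of $J$, and let $J\to\infty$. Then $L$ is of order $J\ln J$. So the factor $21L$ in Corollary~\ref{cor:rank} cannot be replaced by $o(L/\ln L)$, even if $L^2$ is replaced by any fixed power of $L$.
\end{example}

\subsection{Unknown Marginals}
\label{sec:free}

Let $N^{\rm free}(\epsilon)$ be the sample complexity of ranking over $\cH$ when one learner must work for all marginals. Let $\Gamma^*(\epsilon)$ be the supremum of $\Gamma(\epsilon)$ over finitely supported marginals. The family of joint distributions is no longer convex, and the payoff is no longer affine in the joint distribution. The characterization nevertheless persists. In this result we assume that the learner built in Appendix~\ref{app:free} can be chosen measurably, which is automatic for countable $\X$.

\begin{theorem}
\label{thm:free}
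Let $\cH$ be convex and $0<\epsilon\le\frac12$. Then $N^{\rm free}(\epsilon)\ge\frac9{10}\Gamma^*(10\epsilon)$. If $G=\Gamma^*(\epsilon)+1$ is finite and $L=\ln(40G/\epsilon)$, then
\[
N^{\rm free}(41L\epsilon)\ \le\ 801\,GL^2+\lceil1/\epsilon\rceil.
\]
\end{theorem}

The proof is in Appendix~\ref{app:free}. Apart from logarithmic factors and $\lceil1/\epsilon\rceil$ unlabeled examples, an unknown marginal therefore costs no more than the hardest known marginal.

%========== SECTION 6 ===========
\section{Pointwise versus Pairwise Learning}
\label{sec:pair}

We return to a fixed marginal. We ask whether a pairwise learner can beat a pointwise one, whether pairwise data are as useful as labels, and whether ranking is easier than probability estimation.

\subsection{Pointwise Learners}

The first question has a classical answer \cite{Wald50}. For a finitely supported prior $\pi$, the posterior mean of $\eta$ is the average with weights proportional to $\pi(\eta)\exp(-\sum_ic_{\log}(Y_i,\eta(X_i)))$, where $c_{\log}$ is the logistic loss. Since $u$ is linear, sorting by this average is a Bayes rule for ranking.

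Suppose $\cH$ is totally bounded in $L_1(\mu)$. For fixed $n$, the expected regret of every learner is $(n+1)$-Lipschitz in $\eta\in L_1(\mu)$. The minimax theorem on a fine finite net then shows that mixtures of these Bayes rules come arbitrarily close to the minimax regret. So the bound of Corollary~\ref{cor:rank} is attained by a learner that sees the data only through a pointwise strongly proper loss. The lower bound applies to all learners, including pairwise ones.

\subsection{Pairwise Data}

Suppose the learner observes only comparisons $(X,X',W)$. Here $(X,Y)$ and $(X',Y')$ are independent examples, $W=1$ if $Y>Y'$, $W=0$ if $Y<Y'$, and $W$ is a fair coin otherwise. Then
\[
\P(W=1\mid X,X')=\tfrac12\big(1+\eta(X)-\eta(X')\big).
\]
The law $P'_\eta$ of a comparison is affine in $\eta$. So Lemma~\ref{lem:fano} and Theorem~\ref{thm:main} also determine the number $N^{\rm pair}(\epsilon)$ of comparisons needed, for every convex model. Labels cannot in general be simulated from comparisons. The characterization lets us compare the two kinds of data without such a simulation.

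\begin{theorem}
\label{thm:pair}
Let $\cH$ be convex, and suppose its members take values in $[\kappa,1-\kappa]$, with $\kappa>0$, and have a common base rate $p$. Let $0<\epsilon\le\frac1{20}$. Then $N(\epsilon)\le2N^{\rm pair}(\epsilon)$. If $G=1+3N(\epsilon)/\kappa$ is finite and $L=\ln(4G/\epsilon)$, then
\[
N^{\rm pair}(210L\epsilon)\ \le\ 801\,GL^2.
\]
\end{theorem}

\begin{proof}
Two labeled examples produce one comparison, which gives the first inequality.

For the second, take the reference distribution to be $P'_p$, under which $W$ is a fair coin, and take $B=1$. Let $\eta\in\cH$, and let $q$ be a member of $\cH$ or the constant $p$. The function $v=\eta-q$ has mean zero. So Pinsker's inequality gives
\[
\KL(P'_\eta\|P'_q)\ \ge\ \tfrac12\,\E\big(v(X)-v(X')\big)^2\ =\ \E\,v(X)^2\ \ge\ \tfrac\kappa2\,\KL(P_\eta\|P_q).
\]
A ball of radius $s$ for comparisons thus lies in a ball of radius $2s/\kappa$ for labels. By Lemma~\ref{lem:fano}, the comparison problem satisfies a $(10\epsilon,G)$ list regret bound. Now apply Theorem~\ref{thm:main}.
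\end{proof}

\subsection{Ranking and Probability Estimation}

Call $\cH$ \emph{symmetric} if $1-\eta\in\cH$ whenever $\eta\in\cH$. Every norm ball centered at $\frac12$ is symmetric. Let $N^{\rm est}(\epsilon)$ be the least $n$ for which some estimator has $\sup_{\eta\in\cH}\E\|\hat\eta-\eta\|<\epsilon$. The next result is a converse to the plug-in inequality \eqref{eq:plugin}. Unlike the results of \cite{Yang99} for classification, it has no entropy or richness assumption. The increasing functions on a line show that symmetry cannot be dropped.

\begin{theorem}
\label{thm:sym}
For every marginal, every symmetric convex model and every $0<\epsilon\le\frac12$,
\[
N(2\epsilon)\le N^{\rm est}(\epsilon)
\qquad\text{and}\qquad
N^{\rm est}(17\epsilon)\le\big\lceil60\ln^2(1/\epsilon)\big\rceil\,N(\epsilon).
\]
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:plugin}. For the second, assume $n=N(\epsilon)$ is finite. Draw $\eta$ from a finitely supported prior, and observe the data in batches of size $n$. Let $m_j$ be the posterior mean of $\eta$ after $j$ batches.

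Given $j$ batches, the function $\frac12\eta+\frac12(1-m_j)$ belongs to $\cH$. We turn the next batch into a sample from it by replacing each label, with probability $\frac12$, by a fresh label of mean $1-m_j(X)$. On this sample the ranking learner returns $f$ with
\[
\E\big[\|\eta-m_j\|-u(\eta-m_j,f)\big]\le2\epsilon.
\]
Since $f$ depends on $\eta$ only through the first $j+1$ batches, $\E\,u(\eta-m_j,f)=\E\,u(m_{j+1}-m_j,f)$. Therefore
\begin{equation}
\E\|\eta-m_j\|\ \le\ \E\|m_{j+1}-m_j\|+2\epsilon.
\label{eq:move}
\end{equation}
So the posterior mean must keep moving for as long as it is inaccurate. We bound its movement by an entropy.

For $\tau\in[-1,1]$, let $p_j(x,x',\tau)$ be the posterior probability, after $j$ batches, that $\eta(x)-\eta(x')>\tau$. This is a martingale in $j$. Write $\langle\cdot\rangle=\frac14\E\int_{-1}^1\cdot\,d\tau$, where the expectation is over the data and an independent pair $X,X'$. Put
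\[
g_j=\langle p_j(1-p_j)\rangle,\qquad\Phi_j=\langle h(p_j)\rangle.
\]
By concavity both sequences are nonincreasing, and $g_j\le\Phi_j\le1$.

For independent copies $V,V'$ of a variable in $[-1,1]$, we have $\int\P(V>\tau)\P(V\le\tau)\,d\tau=\frac12\E|V-V'|$ and $\E|V-\E V|\le\E|V-V'|\le2\,\E|V-\E V|$. Also $\E V=-1+\int_{-1}^1\P(V>\tau)\,d\tau$. Hence
\begin{equation}
g_j\le\E\|\eta-m_j\|\le2g_j,
\qquad
\E\|m_{j+1}-m_j\|\le\langle|p_{j+1}-p_j|\rangle.
\label{eq:gini}
\end{equation}

We next use the inequality $|b-a|\le\frac12a(1-a)+5\,\kl(b\|a)$ for $a,b\in[0,1]$. To verify it, assume $a\le\frac12$ by symmetry and put $d=|\sqrt b-\sqrt a|$. Then $d^2\le\kl(b\|a)$, and $|b-a|\le2d\sqrt a+d^2\le a/4+5d^2$. The martingale property gives $\langle\kl(p_{j+1}\|p_j)\rangle=\Phi_j-\Phi_{j+1}$. Combining these facts with \eqref{eq:move} and \eqref{eq:gini}, we obtain
\[
g_j\ \le\ \tfrac12g_j+5(\Phi_j-\Phi_{j+1})+2\epsilon.
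\]
So if $g_j>8\epsilon$, then $\Phi_j-\Phi_{j+1}\ge g_j/20$.

For $a\le\frac12$ we have $h(a)\le a\ln\frac1\epsilon+\ln\frac1{1-\epsilon}$. Hence $h(a)\le2a(1-a)\ln\frac1\epsilon+2\epsilon$ for all $a$. If $g_j>8\epsilon$, this gives $\Phi_j\le3g_j\ln\frac1\epsilon$, and thus
\[
\Phi_{j+1}\ \le\ \Big(1-\frac1{60\ln(1/\epsilon)}\Big)\Phi_j.
\]
Let $J=\lceil60\ln^2(1/\epsilon)\rceil$. If $g_J>8\epsilon$, this contraction applies at all steps before $J$ and gives $g_J\le\Phi_J\le\epsilon$, a contradiction. So $g_J\le8\epsilon$ and $\E\|\eta-m_J\|\le16\epsilon$.

Estimators with values in $[0,1]$ form a weakly compact convex subset of $L_2(P_{1/2}^{nJ}\times\mu)$. On this set the risk at each $\eta$ is convex and norm continuous. By (F3), one estimator has risk at most $16\epsilon$ throughout $\cH$.
\end{proof}

%========== SECTION 7 ===========
\section{Conclusion and Open Questions}
\label{sec:concl}

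A surrogate regret bound says that a sufficiently accurate probability estimate determines a good ranking. Counting the rankings left open by a less accurate estimate turns this sufficient condition into a characterization. For every convex model, the growth rate of that count gives the sample complexity up to logarithmic factors. The same is true for every bounded loss.

Several questions remain. The factor $L$ in the accuracy is nearly optimal, but we do not know whether the factor $L^2$ in the sample size is needed. Our learners come from a minimax argument, and it would be useful to know when they can be made efficient. Models defined by low-noise conditions, or by a nonlinear link applied to a linear class, are usually not convex. Example~2 shows that some assumption must replace convexity in any extension to them. Finally, the proof of Lemma~\ref{lem:fano} uses i.i.d.\ sampling, so the corresponding characterization for active ranking remains open.

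\appendix
\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}

The lower bound is Lemma~\ref{lem:fano}, applied to each marginal. For the upper bound we solve a problem on a fixed set of points, use exchangeability as in \cite{HLW94}, and then sort with random pivots as in \cite{AM08}. Let $n=\lceil800GL^2\rceil$.

\medskip\noindent\textbf{A fixed set of points.}
Fix $x_1,\dots,x_{n+2}\in\X$, possibly with repetitions. Indices are revealed in uniformly random order, each with an independent label of mean $\eta(x_i)$. Let $S_t$ consist of the first $t$ indices and labels, and let $\mu_t$ be the empirical measure of the points with unrevealed indices. The actions are the finitely many weak orderings of the given points. For $t\le n$, let $R_t(\eta,f)$ be the average of
\[
\tfrac14\Big(|\eta(x_i)-\eta(x_k)|-(\eta(x_i)-\eta(x_k))\,\sgn(f(x_i)-f(x_k))\Big)
\]
over ordered pairs of distinct unrevealed indices $i,k$. This equals $R(\eta,f)$ under the marginal $\mu_t$, multiplied by $\frac{n+2-t}{n+1-t}\le2$.

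Fix a finitely supported prior on $\cH$. Run the procedure in the proof of Theorem~\ref{thm:main} with $\eta$ in place of $P$ and with $\rho=\E\,R_t(\eta,A)$. We check each step.
\begin{itemize}
\item The first advice uses the list regret bound for $\mu_0$. It has $\rho\le2\epsilon$ and the same bound on $\iota_0$.
\item The next index and label are independent of $A$ given $(\eta,S_t)$, so Lemma~\ref{lem:sample} holds. Given $(\eta,S_t,A)$, the next index is uniform among those unrevealed. Hence $\E\,R_{t+1}(\eta,A)=\E\,R_t(\eta,A)$.
\item The posterior means $\eta_{A,S}$ and $\eta_S$ belong to $\cH$, and $j_t(A)$ is the expectation of $\int\kl(\eta_{A,S}\|\eta_S)\,d\mu_t$. So the proof of Lemma~\ref{lem:compress} applies with the list regret bound for $\mu_t$, which is determined by $S_t$. It now increases $\rho$ by at most $2\epsilon$.
\end{itemize}
After the advice is removed, we have a learner with $\E\,R_t\le(38L+5)\epsilon\le40L\epsilon$ at some time $t\le n$. Keeping its output until time $n$ gives $\E\,R_n\le40L\epsilon$. The sets of observations and actions are finite, so by (F3) one learner achieves this for all $\eta\in\cH$.

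\medskip\noindent\textbf{A preference function.}
Fix a measurable total order on $\X$. Given $n$ labeled examples and two further points $x,x'$, list the $n+2$ points in this order, breaking ties at random. Apply the learner above, with the $n$ examples as the revealed indices. Let $\psi(x,x')$ be the expected value of $\sgn(f(x)-f(x'))$ for its output $f$. The function $\psi$ is antisymmetric. For i.i.d.\ points, the order in which the indices are revealed is uniform given the list. Therefore
\begin{equation}
\|\eta\|-\tfrac14\E\big[(\eta(X)-\eta(X'))\,\psi(X,X')\big]\ \le\ 40L\epsilon.
\label{eq:pref}
\end{equation}
Draw $V$ uniformly from $[-1,1]$. Whenever $x$ precedes $x'$, replace $\psi(x,x')$ by $1$ if it exceeds $V$ and by $-1$ otherwise, and extend by antisymmetry. This preserves expectations. So we may assume that $\psi$ is a tournament on $\X$, with $\psi(x,x)=0$.

\medskip\noindent\textbf{A scoring function.}
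Maintain an ordered partition of $\X$, starting with a single cell. Each of $\ell=\lceil1/\epsilon\rceil$ fresh points $z\sim\mu$ serves in turn as a pivot. It splits its cell into three cells, ordered by the value of $\psi(\cdot,z)\in\{-1,0,1\}$. After $t$ pivots, let $\psi_t$ compare points in different cells by the order of the cells, and points in the same cell by $\psi$.

A pivot $z$ changes the comparison of $x$ and $x'$ exactly when $x,x',z$ are distinct, share a cell, and form a cycle in $\psi$. In that case, each of the three possible pivots reverses the opposite edge of the cycle. The differences of $\eta$ around a cycle sum to zero. By exchangeability of $X$, $X'$ and the pivot, \eqref{eq:pref} therefore holds for every $\psi_t$.

Given the partition after $t$ pivots, let $w_i$ be the mass of cell $i$. Let $b_i\le w_i^2$ be the probability that $X$ and $X'$ are distinct points of that cell, and put $\beta_t=\sum_ib_i$. In any triple from one cell whose points are not all equal, at least one choice of pivot separates the other two points. So the expected decrease of $\beta_t$ at the next pivot is at least
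\[
\tfrac13\sum_iw_ib_i\ \ge\ \tfrac13\beta_t^2,
\]
by the Cauchy--Schwarz inequality and $\sum_{i:w_i>0}b_i/w_i\le1$. It follows that $\E\beta_{t+1}\le\E\beta_t-\frac13(\E\beta_t)^2$, and so $\E\beta_\ell\le3/\ell$.

Finally, score each point by the position of its cell. The resulting comparisons differ from $\psi_\ell$ only on distinct points in the same cell. The expected regret is thus at most $40L\epsilon+\frac3{4\ell}<41L\epsilon$. \qed

\end{document}
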